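# THE PERSISTENCE OF FACES OF THE MIXED INTEGER GROUP POLYHEDRON

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the right-hand side of the Gomory–Johnson mixed integer problem on the cyclic group of order $n$ move through one cell of the grid, and rescale the cell to $(0,1)$. We show that a face of dimension at most $d$, $1\le d\le n$, exists on an interval whose end points have denominators at most $2^{11d\log^2(2n/d)}$. This is sharp up to the constant in the exponent. For large $n$, in any cell at least $\sqrt n$ grid steps from $0$, every open interval whose end points have denominators at most $2^{c_0d\log^2(2n/d)}$ is the exact lifetime of such a face. In those cells the vertices persist, but the edges change $n^{\Theta(\log n)}$ times and the facets $2^{\Theta(n)}$ times.

## INTRODUCTION

**A.** Taking fractional parts in a row of a simplex tableau gives a congruence

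$$\sum_{u\in U}u\,t(u)+s^+-s^-\equiv u_o \pmod 1,$$

where the $t(u)$ are non-negative integers and $s^+,s^-$ are non-negative reals. Gomory and Johnson [7] call this problem $P^+_-(U,u_o)$. They propose to tabulate the facets for the grid $U=G_n=\{0,\frac1n,\dots,\frac{n-1}{n}\}$, and to obtain cuts for arbitrary rows from the table.

The right-hand side $u_o$ is not confined to the grid, so a finite table has to cover a continuum of polyhedra. What makes this possible is a property that the appendix of [7] calls *persistence*. While $u_o$ stays in a cell, that is, between two neighboring grid points, the vertices move linearly and none appears or disappears (Theorem II.4 there). Each facet keeps its form on a subinterval (Propositions 1–4 there). For $n\le6$ one list of facets serves a whole cell. For $n=7$ the table needs an extra division at $u_o=3/14$.

We determine how far persistence extends, for faces of every dimension. The set of right-hand sides for which a face exists will be called its lifetime. Theorem I.2 bounds the denominators of the end points of all lifetimes. It also shows that every open interval satisfying a bound of the same form is a lifetime, provided $n$ is large and the cell is at least $\sqrt n$ grid steps from $0$. For such cells the number of right-hand sides at which the faces change is as follows. Logarithms are to base 2 throughout.

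| faces | number of changes in one cell |
|---|---|
| vertices | none [7] |
| edges | $n^{\Theta(\log n)}$ |
| all faces of dimension at most $d$ | $2^{\Theta(d\log^2(2n/d))}$ |
| facets | $2^{\Theta(n)}$ |

Thus the persistence of vertices does not extend even to edges, and a complete table needs exponentially many divisions of a single cell. There is also a consequence for the pure problem. For large even order, some of Gomory's master polyhedra have an edge that is exposed by no integer objective function with coefficients below $n^{\Omega(\log n)}$. The lower bounds are asymptotic, and their constants are very small.

We know of no earlier estimate for these lifetimes beyond the propositions and tables of [7]. For pure integer programs with a fixed matrix, one finite set of normals serves all integer right-hand sides [3], and Eisenbrand and Rothvoss [5] describe how the inequalities then depend on the right-hand side. With continuous variables the normals themselves move. For a fixed right-hand side, the vertices of corner polyhedra are studied in [6] and [9], and their edges are counted in [2]. Köppe and Zhou [8] study the denominators of the facets of the pure cyclic problem and bound them by a determinant estimate.

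Several of our tools are old. Lemma II.1 extends Gomory's irreducibility argument [6] from vertices to faces. Replacing large coefficients by a chain of equations on their digits is a standard step in universality theorems such as [4]. Using convexity to exclude unwanted sums, and packing several coordinates into one integer, go back at least to Behrend [1]. The main new point is that all the variables of such a chain can be placed on very few vertices of a face.

### B. The Arrangement of the Paper

Section I defines lifetimes, states the main theorem, and works out the change at $3/14$. Section II proves the upper bound. Section III constructs a face with a prescribed lifetime. Section IV completes the proof of the main theorem and derives the rates of growth.

## I. Faces and Their Lifetimes

### I.A. Problem Definition

Let $n\ge2$. We multiply the congruence by $n$, rescale $s^\pm$, and identify $G_n$ with the integers modulo $n$. Write $nu_o=\ell+\theta$, where $\ell\in\{0,\dots,n-1\}$ is fixed and $0<\theta<1$. The problem becomes

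$$\sum_{g=1}^{n-1}g\,t(g)+s^+-s^-\equiv \ell+\theta\pmod n. \tag{1}$$

Let $Q(\theta)\subset\mathbb R^{n+1}$ be the convex hull of its solutions.

A *label* is a pair $(t,e)$, with $t$ a non-negative integer vector and $e$ an integer, such that $\sum g\,t(g)\equiv\ell+e \pmod n$. It is a *left* label if $e\le0$ and a *right* label if $e\ge1$. Its *point* is the solution

$$\big(t,\ (\theta-e)^+,\ (e-\theta)^+\big),\qquad\text{where } x^+=\max(x,0).$$

Every solution of (1) is the point of a label plus a non-negative multiple of $(0,1,1)$. Adding $n$ to any coordinate of a solution gives another solution. Hence $Q(\theta)$ is a polyhedron, equal to the convex hull of the points of the labels plus the non-negative orthant.

Each face is *exposed* by a cost vector $(c,c^+,c^-)\ge0$, that is, it is the set of minimizers. The *type* of the face is the set of labels whose points lie on it. A coordinate of the cost vector is zero exactly when that coordinate is unbounded on the points of the type. So the type determines which costs vanish, and its points span the face affinely.

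The labels do not depend on $\theta$. We may therefore define the *lifetime* of a face of type $T$ as the set of $\theta\in(0,1)$ for which $Q(\theta)$ has a face of type $T$.

### I.B. The Main Theorem

**Lemma I.1** If a type has only left labels, or only right labels, or is exposed with $c^+=c^-=0$, then its lifetime is $(0,1)$. The dimension of any face is constant on its lifetime.

Proof: If $c^+=c^-=0$, the costs of the labels do not depend on $\theta$. Suppose $T$ has only left labels. Changing $\theta$ changes the costs of all left labels by the same amount, and raising $c^-$ keeps the right labels from being optimal. Right labels are treated in the same way.

Differences between points of $T$ on the same side do not depend on $\theta$. Let $V$ be their span. If $T$ has labels on both sides, the directions of the face are spanned by $V$ and one difference $\Delta(\theta)$ between a left and a right point. Here $\Delta(\theta)-\Delta(\theta')=(\theta-\theta')(0,1,1)$.

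Let $\theta\ne\theta'$ be in the lifetime, and suppose $\Delta(\theta')\in V$. A cost vector exposing $T$ at $\theta$ vanishes on $V$ and on $\Delta(\theta)$, so $c^+=c^-=0$. Then $(0,1,0)$ and $(0,0,1)$ lie in $V$, and so does $\Delta(\theta)$. ∎

In particular every vertex persists, as shown in [7]. For $1\le d\le n$ put

$$\Lambda=\Lambda(n,d)=d\,\log^2(2n/d).$$

**Theorem I.2** There are absolute constants $c_0>0$ and $n_0$ for which the following holds. Let $1\le d\le n$.

(a) The lifetime of a face of dimension at most $d$ is an interval, possibly a single point. Its end points are fractions with denominators at most $2^{11\Lambda}$.

(b) Let $n\ge n_0$ and $\sqrt n\le\ell\le n-1-\sqrt n$. If $0\le\alpha<\beta\le1$ are fractions with denominators at most $2^{c_0\Lambda}$, then the open interval $(\alpha,\beta)$ is the lifetime of a bounded face of dimension at most $d$.

Some restriction on $\ell$ is needed in (b). If $\ell=0$ and $c^+>0$, the cheapest left labels are those with $e=0$ and $c\cdot t=0$, whatever the value of $c^+$. A tie with the cheapest right labels can then be restored at any $\theta$ by changing $c^+$. If instead $c^+=0$, such a tie forces $c^-=0$. So in this cell every lifetime is $(0,1)$.

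### I.C. Numerical Example

Take $n=7$ and $\ell=1$, and write $t$ as a list of group elements. Consider six labels with the following weights $\gamma$.

| $t$ | empty | 4,4 | 3,5 | 3,3,3 | 4,5 | 3 |
|---|---|---|---|---|---|---|
| $e$ | −1 | 0 | 0 | 1 | 1 | 2 |
| $\gamma$ | 1 | −1 | −2 | 1 | 2 | −1 |

The weights add to zero, and the weighted sum of the six points is $(0,\,1-2\theta,\,1-2\theta)$. So the six labels can all be optimal only if $(c^++c^-)(1-2\theta)=0$.

At $\theta=1/2$ they are exactly the optimal labels for $c(3)=3$, $c(4)=4$, $c(5)=5$, $c^+=8$, $c^-=6$, with the other costs large. This face therefore has lifetime $\{1/2\}$, which corresponds to $u_o=3/14$. The costs come from ray 25 in Table 1 of [7]. Section III builds much longer dependencies of this kind.

## II. The Upper Bound

Let $T$ be the type of a face of dimension at most $d$, and put $\kappa=\log(2n/d)\ge1$. Let $U$ be the set of $g$ such that $t(g)>0$ for some label of $T$.

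### II.A. The Variables Used by a Face

**Lemma II.1** $|U|\le3d\kappa$.

Proof: Let $V$ be the span of the differences of the vectors $t$ occurring in $T$, so that $\dim V\le d$. Choose labels $(t^i,e^i)\in T$, $i=0,\dots,d$, such that the $t^i$ affinely span all these vectors. Then $U$ is the union of the supports of the $t^i$.

By deleting at most $d$ elements of $U$ we obtain a set $U'$ that supports no non-zero vector of $V$. Partition $U'$ into sets $U_0,\dots,U_d$, with $U_i$ inside the support of $t^i$.

Suppose two different sets $S\subseteq U_i$ and $S'\subseteq U_j$ have the same sum modulo $n$. Then $(t^i-1_S+1_{S'},e^i)$ and $(t^j-1_{S'}+1_S,e^j)$ are labels. Their costs add to twice the minimum, so both belong to $T$. Hence $1_{S'}-1_S\in V$, contrary to the choice of $U'$.

All these subset sums are therefore distinct, and $1+\sum_i(2^{|U_i|}-1)\le n$. By convexity,

$$|U'|\le(d+1)\log\frac{n+d}{d+1}\le2d\kappa .$$

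The lemma follows. ∎

### II.B. The End Points

**Proof of Theorem I.2(a):** By Lemma I.1 we may assume that $T$ has labels on both sides and is never exposed with $c^+=c^-=0$. We need only consider labels supported in $U$, since the other variables can be given large costs. This leaves $k=|U|+2\le5d\kappa$ cost variables.

Form two directed graphs on $G_n$. Both have arcs $x\to x+g$ of cost $c(g)$ for $g\in U$. The left graph also has arcs $x\to x+1$ of cost $c^+$, and the right graph has arcs $x\to x-1$ of cost $c^-$.

Left labels correspond to walks from $0$ to $\ell$ in the left graph, and the cost of the label is that of the walk plus $c^+\theta$. Right labels correspond to walks from $0$ to $\ell+1$ in the right graph, with the additional cost $c^-(1-\theta)$.

Let $\mathcal N$ be the cone of vectors $(c,c^+,c^-,\varphi_L,\varphi_R)$, where $\varphi_L$ and $\varphi_R$ are functions on the nodes of the two graphs, subject to three conditions:

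- the costs are non-negative, and $\varphi_L(0)=\varphi_R(0)=0$;
- along each arc, $\varphi$ increases by at most the cost of the arc;
- equality holds on every arc of every walk that corresponds to a label of $T$.

A cost vector extends to a member of $\mathcal N$ exactly when all the walks of $T$ are shortest walks. In that case $\varphi_L(\ell)$ and $\varphi_R(\ell+1)$ are the two shortest lengths.

Let $\mathcal N^\circ$ be the part of $\mathcal N$ on which no other label gives a shortest walk. It is non-empty, and adding a member of $\mathcal N$ to a member of $\mathcal N^\circ$ gives a member of $\mathcal N^\circ$. So $\mathcal N^\circ$ is convex and dense in $\mathcal N$. Equating the left and right costs, we see that the lifetime of $T$ is the set of values in $(0,1)$ taken on $\mathcal N^\circ$ by

$$\frac{\varphi_R(\ell+1)-\varphi_L(\ell)+c^-}{c^++c^-}. \tag{1}$$

The denominator is positive on $\mathcal N^\circ$, so this set is an interval.

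If $c^+=c^-=0$ in $\mathcal N$, then $\varphi_L=\varphi_R=0$, because the additional arcs form cycles through all the nodes. Thus $\mathcal N$ is pointed, and the numerator of (1) vanishes whenever the denominator does. It follows that each end point of the lifetime is $0$, $1$, or the value of (1) on an extreme ray of $\mathcal N$.

An extreme ray is spanned by the vector of signed maximal minors of a system of $2n-3+k$ constraints. Each constraint has at most one non-zero entry in the cost columns, and that entry is $\pm1$. The remaining columns come from a node-arc incidence matrix and are totally unimodular. Let $n_j$ be the number of non-zero entries in cost column $j$, so that $\sum n_j\le2n+k$. Expanding along the cost columns bounds every minor by

$$\prod_{j=1}^k(1+n_j)\le\Big(2+\frac{2n}{k}\Big)^k .$$

The right side increases with $k$, so it is at most $(4n/d)^{5d\kappa}\le2^{10\Lambda}$. On the ray, (1) is therefore a fraction with denominator at most $2\cdot2^{10\Lambda}\le2^{11\Lambda}$. ∎

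## III. Construction of a Face with a Given Lifetime

**Theorem III.1** There is an absolute constant $C_0\ge1$ with the following property. Let $m\ge5$ and $D\ge1$ be integers, let $n\ge2^{C_0m}D$, and let $\sqrt n\le\ell\le n-1-\sqrt n$. Let $0\le\alpha<\beta\le1$ have denominators at most $2^{Dm^2/3}$. Then $(\alpha,\beta)$ is the lifetime of a bounded face whose type consists of $2D$ labels.

The proof occupies this section. We encode $\alpha$ and $\beta$ in a chain of linear equations, divided into $D$ blocks. We then turn the solutions of the chain into affine dependencies among certain multisets of abstract *items*. Only two multisets in each block carry negative weight, and these will make up the face. Finally we map the items into $G_n$ so that no unintended solution is optimal.

Put $B=2^m$ and $N=Dm$. The notation $B^{O(1)}$ means a bound $B^{C_1}$ with $C_1$ an absolute constant.

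### III.A. A Chain of Equations with Small Coefficients

The function $f(\theta)=(1-\theta)/(3-\theta)$ decreases from $1/3$ to $0$ on $[0,1]$. Let

$$A=\tfrac12\big(f(\alpha)-f(\beta)\big),\qquad A'=-\tfrac12\big(f(\alpha)+f(\beta)\big).$$

These numbers have a common denominator at most $18\cdot2^{2Dm^2/3}<B^N$. After multiplying it by a power of $B$, we have a common denominator $q$ with $B^{N-1}\le q<B^N$. Expand

$$q=\sum_{k=0}^{N-1}q_kB^{N-1-k},\qquad qA=\sum_{k=0}^{N-1}p_kB^{N-1-k},\qquad qA'=\sum_{k=0}^{N-1}p'_kB^{N-1-k},$$

with integer digits of absolute value less than $B$.

Block $b$, for $1\le b\le D$, has an unknown $\lambda_b$ and $3m$ *ordinary* unknowns $x_k,y_k,r_k$, where $(b-1)m\le k<bm$. Write $b(k)$ for the block of index $k$, and put $r_N=0$. Our linear *forms* are

$$\begin{aligned}
&E_k=3Br_k-3r_{k+1}-q_kx_k+p_k\lambda_{b(k)}+p'_ky_k &&(0\le k<N),\\
&x_k-x_{k+1},\quad y_k-y_{k+1} &&(0\le k<N-1),\\
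&\lambda_b-\lambda_{b+1} &&(1\le b<D),
\end{aligned}$$

together with the form $r_0$.

A form *meets* the blocks of the unknowns displayed in it, so it meets one block or two consecutive blocks. We add three zero forms meeting only block $1$ and three meeting only block $D$. Every block then meets exactly $3m+5$ forms.

Write $L[\chi]$ for the coefficient of the unknown $\chi$ in the form $L$, and $L^b$ for the part of $L$ that involves block $b$. The absolute values of the coefficients of a form add to at most $6B$. An ordinary unknown $\chi$ occurs in at most three forms, and $\sum_L|L[\chi]|\le3B+3$.

**Lemma III.2**

(a) There is an identity $x_0-A\lambda_1-A'y_0=\sum_L\omega_LL$ in which $|\omega_L|\le12B\cdot4^{-b}$ whenever $L$ meets block $b$.

(b) For $y=1$ and for $y=-1$, all the forms vanish at some point with every $\lambda_b=1$, $y_0=y$, $x_0=A+A'y$, and every ordinary unknown in $[-1,1]$.

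Proof: By telescoping,

$$3Br_0-\sum_kB^{-k}E_k=\sum_kB^{-k}\big(q_kx_k-p_k\lambda_{b(k)}-p'_ky_k\big). \tag{1}$$

On the right, express $x_k$, $y_k$ and $\lambda_b$ through $x_0$, $y_0$, $\lambda_1$ and the difference forms. The result is $qB^{1-N}(x_0-A\lambda_1-A'y_0)$ plus a combination of difference forms. The coefficients of $x_k-x_{k+1}$ and $y_k-y_{k+1}$ are at most $B^{-k}$ in absolute value, and that of $\lambda_b-\lambda_{b+1}$ is at most $B^{1-bm}$. Since $qB^{1-N}\ge1$, we obtain (a) with $|\omega_L|\le3B\cdot B^{-(b-1)m}\le12B\cdot4^{-b}$.

For (b), take all $\lambda_b=1$, all $y_k=y$, and all $x_k=A+A'y$. Define $r_{N-1},\dots,r_0$ successively by $E_k=0$. By induction $|r_k|\le(3+3(B-1))/(3B)=1$. The right side of (1) vanishes, so $r_0=0$. ∎

### III.B. Items and Patterns

Put $H=10B$ and $K=2H$.

*Columns.* Block $b$ has a column $(L,\delta)$ for each form $L$ meeting it and each sign $\delta=\pm1$. If $L$ meets two blocks, they share these two columns. The block also has a column $(\chi)$ for each of its ordinary unknowns. These $C=9m+10$ columns are *regular*. In addition each block has a first and a second *spare* column.

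*Packets.* A packet of block $b$ is a non-negative integer vector $P$ on its columns, with sum $H$. There are three sorts.

(i) For each ordinary unknown $\chi$ of the block and each $\epsilon=\pm1$ there is a *free* packet $(\chi,\epsilon)$. Its entry in column $(L,\delta)$ is $2(\epsilon\delta L[\chi])^+$. The positive remainder $H-2\sum_L|L[\chi]|$ goes in column $(\chi)$.

For a regular column $i$ of the block, let $2\sigma_i$ be the total entry of the block's free packets in it. Let $\rho_i=\delta L[\lambda_b]$ if $i=(L,\delta)$, and $\rho_i=0$ otherwise. The numbers $H-\sigma_i-\rho_i$ and $2H-\sigma_i+\rho_i$ both lie between $0$ and $3(H-1)$.

(ii) For each regular column $i$ there are three *plain* packets. Their entries in column $i$ are less than $H$ and add to $H-\sigma_i-\rho_i$. Their remainders go in the first spare column. One further plain packet lies entirely in that spare column.

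(iii) For each regular column $i$ there are three *double* packets. Their entries in column $i$ are less than $H$ and add to $2H-\sigma_i+\rho_i$. Their remainders go in the second spare column.

Packets are counted separately even when they are equal as vectors. Each has at most four non-zero entries. Put

$$a'=3m+3C=30m+30,\qquad a=a'+1,\qquad J=a+a'.$$

Every block has $J$ packets. Since $m\ge5$, we have $K\ge3a>J$.

*Items.* Each regular column $i$ has two items $X_i$ and $\tilde X_i$. The first spare column of block $b$ has only an item of kind $X$, written $X^*_b$. The second has only an item of kind $\tilde X$, written $\tilde X^*_b$. Each packet $j$ has two items $Z_j$ and $M_j$. Each block has four items $F^1_b,\dots,F^4_b$ and two *selectors* $Y_b,Y'_b$.

*Patterns.* We write multisets of items as sums. The patterns of block $b$ are the following, where $j$ and $i$ range over its packets and columns:

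$$\begin{aligned}
v_b&=Y_b+(K-J)F^1_b+F^2_b+\sum_jM_j+\sum_{i\text{ regular}}(X_i+\tilde X_i)+(a-C)X^*_b+(\tfrac{a'}2-C)\tilde X^*_b,\\
v'_b&=Y'_b+aF^3_b+(K-J)F^4_b+\sum_jZ_j,\\
h_b&=Y_b+KF^1_b+F^4_b,\\
h'_b&=Y'_b+KF^2_b,\\
w_j&=Y_b+Z_j+KM_j+F^3_b+2\sum_iP_j(i)X_i\qquad(j\text{ free or plain}),\\
\tilde w_j&=Y_b+Z_j+KM_j+\sum_iP_j(i)\tilde X_i\qquad\qquad\quad(j\text{ free or double}).
\end{aligned}$$

*Levels.* The items of a column shared by blocks $b$ and $b+1$ have level $2b+1$. All other items of block $b$ have level $2b$. We introduce one *pad* item at each level $1,\dots,2D+1$, and put $S=3K$.

Each pattern of block $b$ is now completed with pads, so that it has exactly $S$ non-selector items at each of the levels $2b-1$, $2b$, $2b+1$. This is possible because no pattern has more than $2K+2$ non-selector items before padding. After padding, every item occurs in some $v_b$ or $v'_b$.

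*Weights.* Each pattern $t$ of block $b$ gets a weight $\gamma_t$, which is a linear function of the unknowns.

- The weights of $v_b$, $v'_b$, $h_b$, $h'_b$ are $-K\lambda_b$, $-\lambda_b$, $(K-J)\lambda_b$, $\lambda_b$.
- The one pattern of a plain or double packet has weight $\lambda_b$.
- For the free packet $j=(\chi,\epsilon)$, the weight of $w_j$ is $(\lambda_b-\epsilon\chi)/2$ and that of $\tilde w_j$ is $(\lambda_b+\epsilon\chi)/2$.

**Lemma III.3** In each block $b$ the weights add to zero, and, identically in the unknowns,

$$\sum_{t\text{ in block }b}\gamma_t\,t=\sum_{(L,\delta)}\delta\,L^b\,\big(\tilde X_{(L,\delta)}-2X_{(L,\delta)}\big). \tag{2}$$

Proof: The patterns of each packet have total weight $\lambda_b$. The $w_j$ together have weight $a\lambda_b$, and the $\tilde w_j$ together have weight $a'\lambda_b$. It follows by inspection that the items $Y,Y',Z,M,F$ cancel. Since each pattern has one selector, the weights add to zero.

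Let $i=(L,\delta)$, and put $\Sigma=\delta\sum_\chi L[\chi]\chi$, summed over the ordinary unknowns of the block. The coefficients of $\tilde X_i$ and of $X_i$ are, respectively,

$$(\sigma_i\lambda_b+\Sigma)+(2H-\sigma_i+\rho_i)\lambda_b-K\lambda_b=\delta L^b,$$

$$2(\sigma_i\lambda_b-\Sigma)+2(H-\sigma_i-\rho_i)\lambda_b-K\lambda_b=-2\delta L^b.$$

For a column $(\chi)$ the same computation holds with $\Sigma=\rho_i=0$, and gives zero.

Counted with weights, the $w_j$ contain $Ka\lambda_b$ items of kind $X$, and the $\tilde w_j$ contain $Ha'\lambda_b$ items of kind $\tilde X$. These totals are cancelled by $v_b$. The terms just found for the regular columns cancel in pairs $\delta=\pm1$. Hence the two spare items have coefficient zero.

The pairs $\delta=\pm1$ also cancel in the count of items at each level. Since the weights add to zero, the pads have coefficient zero as well. ∎

### III.C. Recognizing the Patterns

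A *check* is an integer-valued function on the items which, extended linearly to multisets, vanishes on every pattern. We use 45 checks.

*Five counting checks.* Let $X,\tilde X,Z,M,F^1,\dots,F^4,Y,Y'$ denote the total numbers of items of these kinds in a multiset, and put $V=Y-Z-F^4$. Every pattern satisfies

$$\begin{gathered}
F^2=V+KY',\qquad F^1=(K-J)V+KF^4,\qquad M=JV+KZ,\\
X=aV+KF^3,\qquad 2\tilde X=a'V+K(Z-F^3).
\end{gathered}\tag{3}$$

(One has $V=1$ on $v_b$, $V=-K$ on $v'_b$, and $V=0$ on the other patterns.)

*Four level checks.* For each residue modulo 3, the number of non-selector items with level in that residue class is $S(Y+Y')$. The fourth is the *long check*. It assigns to a non-selector item its level, and to a selector of block $b$ the value $-6bS$.

*Thirty-six moment checks.* Number the regular columns by integers $\nu(i)\in[1,C]$ so that the numbers are distinct within each block. This can be done block by block. Number the packets of each block by $\nu(j)=1,\dots,J$, and give the spare columns the number $1$.

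Choose one of four classes: regular columns, first spare columns, second spare columns, or packets. Choose also an exponent $k\in\{0,\dots,8\}$. For columns $i$ in the chosen class put

$$\mu(X_i)=4^{k\nu(i)},\qquad\mu(\tilde X_i)=2\cdot4^{k\nu(i)},$$

for whichever of these items exist. If the chosen class is that of packets, put $\mu(M_j)=4^{k\nu(j)}$.

Next define $\mu(Z_j)$ so that $\mu$ vanishes on the patterns of packet $j$. The two patterns of a free packet require the same value. Define $\mu(F^2_b)$ so that $\mu$ vanishes on $v_b$, and then $\mu(Y'_b)$ so that it vanishes on $h'_b$. All other values are zero, so $\mu$ vanishes on $h_b$. It also vanishes on the right side of (2), and hence on $v'_b$.

Because $C$ and $J$ are $O(m)$, the long check has values at most $B^{O(1)}D$ in absolute value, and the other 44 checks have values at most $B^{O(1)}$.

**Lemma III.4** Let $t$ be a multiset with exactly one selector, belonging to block $b$, on which all checks vanish. If every item of $t$ has level $2b-1$, $2b$ or $2b+1$, then $t$ is a pattern.

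Proof: Apart from pads, all the items of $t$ belong to block $b$. The pads are determined by the other items through the level checks, so we may ignore them.

We first find the counts. Suppose $Y=1$. Then $V=F^2\ge0$ and $V+Z+F^4=1$. Since $\tilde X\ge0$ and $a'<K$, we have $F^3\le Z$. This leaves four possibilities, and by (3) they are the counts of $v_b$, $h_b$, $w_j$ and $\tilde w_j$.

Suppose $Y'=1$, and put $k=-V=Z+F^4$. From $F^2\ge0$ we have $0\le k\le K$. From $F^1,X,\tilde X\ge0$ we have

$$KF^4\ge(K-J)k,\qquad KF^3\ge ak,\qquad K(Z-F^3)\ge a'k .$$

The two sides have the same sum $Kk$, so all three are equalities. Hence $K$ divides $(a-a')k=k$. For $k=0$ we get the counts of $h'_b$, and for $k=K$ those of $v'_b$.

The counts determine $h_b$ and $h'_b$. For the other cases, call $t(X_i)+2t(\tilde X_i)$ the *load* of column $i$. We use the fact that, among the representations of an integer as a sum of powers of 4, the base 4 expansion alone has the fewest terms.

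Suppose $t$ has the counts of $v_b$. The moment checks with exponent 0 show that the spare items occur as in $v_b$. Those with exponents 0 and 1 show that each $M_j$ occurs once and that each regular column has load 3. Load 3 allows at most one $\tilde X_i$. The total count $\tilde X$ then forces exactly one in every regular column, so $t=v_b$.

Suppose $t$ has the counts of $v'_b$. The packet check with exponent 1 has $\mu(Z_j)=-K4^{\nu(j)}$. Comparing $t$ with $v'_b$ gives $\sum_jt(Z_j)4^{\nu(j)}=\sum_j4^{\nu(j)}$. Since $Z=J$, each $Z_j$ occurs once, and $t=v'_b$.

Finally, suppose $t$ has the counts of a packet pattern, and let $Z_j$ be its one item of kind $Z$. In each class of columns, the loads of $t$ and the vector $2P_j$ are non-negative weights on the distinct numbers $4^{\nu(i)}$, with equal moments of orders $0,\dots,8$. The vector $2P_j$ has at most four support points. Summing against the square of the polynomial with these roots shows that the loads are supported on the same points. By the Vandermonde determinant, the loads equal $2P_j$.

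The same argument shows that the items of kind $M$ in $t$ are $K$ copies of $M_j$. By the counts, the column items of $t$ are all of kind $X$ or all of kind $\tilde X$. Hence $t=w_j$ or $t=\tilde w_j$. ∎

Items at other levels will be excluded by their cost. Put $\psi=2^{-\tau}$ on a non-selector item of level $\tau$, and

$$\psi(Y_b)=\psi(Y'_b)=-S\big(2^{-(2b-1)}+2^{-2b}+2^{-(2b+1)}\big).$$

Then $\psi$ vanishes on every pattern.

**Lemma III.5** Let $t$ be a multiset with exactly one selector, belonging to block $b$, on which all checks vanish. If $t$ is not a pattern, then $\psi\cdot t\ge2^{-\tau_0}/5$, where $\tau_0$ is the smaller of $2b-1$ and the lowest level in $t$.

Proof: Put $l=2b-1$ and $\Psi(\tau)=2^{-\tau}+\frac7{16}2^{-l}\tau$. Let $\tau^*$ be the member of $\{l,l+1,l+2\}$ congruent to $\tau$ modulo 3. By the level checks, $\psi\cdot t$ is the sum of $\Psi(\tau)-\Psi(\tau^*)$ over the non-selector items of $t$, where $\tau$ is the level of the item. Now

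$$\Psi(\tau+3)-\Psi(\tau)=\tfrac{21}{16}2^{-l}-\tfrac78\,2^{-\tau}.$$

This is at least $\frac7{16}2^{-l}$ for $\tau\ge l$, and at most $-\frac7{32}2^{-\tau}$ for $\tau<l$. So every term of the sum is non-negative, and a term with $\tau\ne\tau^*$ is at least $2^{-\min(\tau,l)}/5$. By Lemma III.4 there is such a term. Taking the one of lowest level proves the lemma. ∎

### III.D. Offsets and Prices

We now decide which patterns are to be right labels. Define an *offset* $o$ on the items by

$$o(Z_{(x_0,1)})=3,\quad o(Z_{(y_0,1)})=1,\quad o(F^3_1)=-3,\quad o(F^2_1)=-1,\quad o(Y'_1)=3a-2,$$

and $o=0$ elsewhere. Put $e(t)=o\cdot t$. Then

$$e(\tilde w_{(x_0,1)})=3,\qquad e(v'_1)=2,\qquad e(\tilde w_{(y_0,1)})=1 .$$

Every other pattern has $e(t)\le0$. For $h'_1$ this uses $K\ge3a$. Therefore

$$\Phi(\theta):=\sum_t\gamma_t\,(e(t)-\theta)^+=\frac{3-\theta}{2}\,\big(f(\theta)\,y_0+x_0\big). \tag{4}$$

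**Lemma III.6** Let $\alpha<\theta<\beta$. There is a real function $\eta$ on the items, with $|\eta|\le B^{O(1)}2^{-\tau}$ at level $\tau$, such that

$$\eta\cdot t+(e(t)-\theta)^+$$

is zero for the patterns $v_b$ and $v'_b$ and positive for all other patterns.

Proof: Put

$$\xi^+=\tfrac{3-\theta}2\big(f(\theta)-f(\beta)\big),\qquad \xi^-=\tfrac{3-\theta}2\big(f(\alpha)-f(\theta)\big).$$

Both numbers lie in $(0,\frac12]$. By (4) and Lemma III.2(a),

$$\Phi(\theta)=\frac{3-\theta}2\sum_L\omega_LL+\xi^+\,\frac{\lambda_1+y_0}2+\xi^-\,\frac{\lambda_1-y_0}2 . \tag{5}$$

The last two fractions are the weights of $\tilde w_{(y_0,1)}$ and $w_{(y_0,1)}$.

Choose $\xi^0>0$ with $\xi^0(K+1)D\le\min(\xi^+,\xi^-,4^{-D})$. Prescribe the slack $\xi_t=0$ for the patterns $v_b,v'_b$, and $\xi_t=\xi^0$ for all others. Then increase the slacks of $\tilde w_{(y_0,1)}$ and $w_{(y_0,1)}$ by $\xi^+-\xi^0(K+1)D$ and $\xi^--\xi^0(K+1)D$, respectively.

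We must solve $\eta\cdot t=\zeta_t$ for all patterns, where $\zeta_t=\xi_t-(e(t)-\theta)^+$. In block $b$ we have $|\zeta_t|\le16\cdot4^{-b}$. The patterns of the block other than $v_b,v'_b$ have total weight $(K+1)\lambda_b$. So (5) gives

$$\sum_t\gamma_t\zeta_t=\xi^0(K+1)\sum_b(\lambda_b-\lambda_1)-\frac{3-\theta}2\sum_L\omega_LL=\sum_L\omega'_LL,$$

with $|\omega'_L|\le20B\cdot4^{-b}$ whenever $L$ meets block $b$.

Start with $\eta(\tilde X_{(L,\delta)})=\delta\omega'_L/2$ and $\eta=0$ elsewhere. By (2), the residuals $\zeta'_t=\zeta_t-\eta\cdot t$ satisfy

$$\sum_t\gamma_t\zeta'_t=0\quad\text{identically in the unknowns.} \tag{6}$$

This remains true when $\eta$ is changed on items that do not appear on the right side of (2).

The coefficient of an ordinary unknown $\chi$ in (6) shows that $\zeta'_{\tilde w_j}-\zeta'_{w_j}$ is the same for the two free packets $j=(\chi,\pm1)$. These packets have the same positive entry in column $(\chi)$. We can therefore choose $\eta(\tilde X_{(\chi)})$ to make both differences zero.

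Now choose, in this order, $\eta(Z_j)$, $\eta(F^4_b)$, $\eta(F^2_b)$ and $\eta(Y'_b)$, so as to remove the residuals of the packet patterns, of $h_b$, of $v_b$ and of $h'_b$. No choice disturbs an earlier one. Only the $v'_b$ can still have residuals, and the coefficient of $\lambda_b$ in (6) shows that these are zero too.

There are six steps, and each pattern has $3S+1$ items. So $|\eta|\le B^{O(1)}4^{-b}$ on the items of block $b$. These have level at most $2b+1$, and $\eta=0$ on the pads. ∎

### III.E. Mapping the Items into the Group

**Proof of Theorem III.1:** Replacing $g$ by $-g$ and interchanging $s^+$ and $s^-$ replaces $(\ell,\theta)$ by $(n-1-\ell,\,1-\theta)$. So we may assume $\ell\ge(n-1)/2$.

Number the checks $\mu_1,\dots,\mu_{45}$, with the long check last. Choose an integer $\Gamma=B^{O(1)}$ that bounds $S$, $|o|$, $|\mu_1|,\dots,|\mu_{44}|$, $|\mu_{45}|/D$, and the factor $B^{O(1)}$ of Lemma III.6. Put

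$$W=300\,\Gamma^2,\qquad R=16\,\Gamma W^2 .$$

Choose the absolute constant $C_0$ so that $8R^{46}\le B^{C_0}$. Then $n\ge8R^{46}D$. To each item attach the integer

$$\hat g=o+\sum_{k=1}^{45}R^k\mu_k .$$

Its group element is $\ell+\hat g$ if it is a selector, and $\hat g$ otherwise. These elements do not depend on $\theta$. For every pattern $t$, they add to $\ell+e(t)$.

*The face exists for $\alpha<\theta<\beta$.* Give each selector the size $4S$ and each other item the size $1$. Take the costs

$$c=W^2\cdot\text{size}+W\psi+\eta+\tfrac12o,\qquad c^+=c^-=\tfrac12,$$

and put $z=7SW^2+\theta/2$. Every item costs at least $0.99\,W^2$ times its size.

Consider any pair $(t,e)$, where $t$ is a multiset of items whose group elements add to $\ell+e$ modulo $n$. Suppose its cost $c\cdot t+|e-\theta|/2$ is at most $z$. Then $t$ has size less than $8S$, so it has at most one selector and fewer than $8\Gamma$ items. It follows that

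$$|e|\le15\,\Gamma W^2<R\le\min(\sqrt n,\,n/8),\qquad|\hat g\cdot t|\le R^{46}D\le n/8 .$$

The long check is at least 1 on every non-selector item, so $\hat g>0$ on these items. If $t$ had no selector, its sum would lie in $[0,n/8]$. But $n/8<\ell+e<n$, so this is impossible.

Thus $t$ has one selector, and $\hat g\cdot t\equiv e \pmod n$. By the bounds above this congruence is an equality:

$$(o\cdot t-e)+\sum_{k=1}^{45}R^k(\mu_k\cdot t)=0 .$$

The numbers $o\cdot t-e$ and $\mu_k\cdot t$, $k\le44$, are less than $R$ in absolute value. Reading off the digits, we find that $e=e(t)$ and that all checks vanish on $t$.

In particular $t$ has $3S$ non-selector items. Using $e/2+|e-\theta|/2=\theta/2+(e-\theta)^+$, the cost of $(t,e)$ is

$$z+W\,\psi\cdot t+\eta\cdot t+(e-\theta)^+ . \tag{7}$$

If $t$ is not a pattern, Lemmas III.5 and III.6 show that (7) exceeds $z$ by at least

$$2^{-\tau_0}\big(W/5-(3S+1)\Gamma\big)>0 .$$

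If $t$ is a pattern, then (7) equals $z$ for $v_b$ and $v'_b$ and exceeds $z$ otherwise. So the minimum cost is $z$, and it is attained exactly by the $2D$ pairs $(v_b,e(v_b))$ and $(v'_b,e(v'_b))$.

The items have distinct non-zero group elements. Indeed, every item occurs in an optimal pair. An item with element $0$ could be deleted from that pair, lowering the cost. If two items had the same element, one could replace the other in an optimal pair without raising the cost. But no two optimal pairs differ by a single replacement.

We can therefore regard the patterns as labels. Give all unused group elements the cost $z+1$. All costs are now positive, and they expose a bounded face of $Q(\theta)$ whose type $T$ consists of these $2D$ labels.

*The face exists for no other $\theta$.* Take either of the two points in Lemma III.2(b). There all patterns other than the $v_b,v'_b$ have non-negative weight, and $h_1$ has weight $K-J\ge1$. By Lemma III.3,

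$$\sum\gamma_t=0,\qquad\sum\gamma_tt=0,\qquad\text{and hence}\quad\sum\gamma_te(t)=0 .$$

So the weighted sum of the points of the patterns is $(0,\Phi(\theta),\Phi(\theta))$.

Let $(c,c^+,c^-)\ge0$ be any cost vector for which all labels of $T$ are optimal at $\theta$, with optimal value $z$. Then

$$0\le\text{cost}(h_1)-z\le\sum_t\gamma_t\big(\text{cost}(t)-z\big)=(c^++c^-)\,\Phi(\theta). \tag{8}$$

By (4),

$$\Phi(\theta)=\tfrac{3-\theta}2\big(f(\theta)-f(\beta)\big)\ \text{ for } y=1,\qquad \Phi(\theta)=\tfrac{3-\theta}2\big(f(\alpha)-f(\theta)\big)\ \text{ for } y=-1. \tag{9}$$

If $\theta\notin(\alpha,\beta)$, one of these values is at most $0$. Then (8) shows that $h_1$ is optimal too, so $T$ is not the type of a face of $Q(\theta)$. ∎

## IV. Rates of Growth

### IV.A. Completion of the Main Theorem

**Proof of Theorem I.2(b):** Let $n\ge n_0=2^{5C_0}$, and take

$$D=\min\big(\lceil d/2\rceil,\ \lfloor n/n_0\rfloor\big),\qquad m=\Big\lfloor\frac{\log(n/D)}{C_0}\Big\rfloor .$$

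Then $m\ge5$, $n\ge2^{C_0m}D$, and $2D-1\le d$. Also $D\ge d/(2n_0)$. Since $n/D\ge\max(2,\,n/d)$, we have $m\ge\log(2n/d)/(4C_0)$.

Hence $Dm^2/3\ge c_0\Lambda$ with $c_0=1/(96\,n_0C_0^2)$, and Theorem III.1 applies. A bounded face with $2D$ labels has dimension at most $2D-1\le d$. ∎

### IV.B. Edges and Facets

In the rest of the paper we assume $n\ge n_0$ and $\sqrt n\le\ell\le n-1-\sqrt n$. Call $\theta\in(0,1)$ *$d$-critical* if it is an end point of the lifetime of a face of dimension at most $d$. These are exactly the values near which the list of types of such faces is not constant.

**Corollary IV.1** For $1\le d\le n$, the number of $d$-critical values lies between $2^{c_0\Lambda}-2$ and $2^{22\Lambda}$. In particular, as $u_o$ crosses the cell, the edges change at $n^{\Theta(\log n)}$ values and the facets at $2^{\Theta(n)}$ values.

Proof: By Theorem I.2, every fraction in $(0,1)$ with denominator $\lfloor2^{c_0\Lambda}\rfloor$ is critical, and every critical value has denominator at most $2^{11\Lambda}$.

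For edges, $\Lambda(n,1)=\log^2(2n)$, and the vertices never change. For facets, $\Lambda(n,n)=n$. The types of the proper faces are the non-empty intersections of types of facets. So the list of all faces is constant on an interval exactly when the list of facets is. ∎

Short lifetimes are not confined to special right-hand sides.

**Corollary IV.2** For every $\theta\in(0,1)$, the polyhedron $Q(\theta)$ has an edge whose lifetime has length at most $2/\lfloor2^{c_0\log^2(2n)}\rfloor$. It also has a facet with positive right-hand side, that is, an extreme valid inequality in the sense of [7], whose lifetime has length at most $2/\lfloor2^{c_0n}\rfloor$.

Proof: Put $k=\lfloor2^{c_0\Lambda}\rfloor$, and choose multiples $\alpha<\theta<\beta$ of $1/k$ in $[0,1]$ with $\beta-\alpha\le2/k$. For $d=1$, the face constructed above has two labels and is the required edge.

For $d=n$, the constructed face is exposed by a cost vector with $c^+>0$. This vector is a non-negative combination of the normals of the facets containing the face, so one of those facets has $c^+>0$. It contains a left label, so its right-hand side is positive.

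The type of this facet contains $T$, and it forces $c^+>0$ throughout its lifetime. By III(8) and III(9), the lifetime lies in $[\alpha,\beta]$. ∎

### IV.C. The Pure Integer Problem

Let $P(G_{2n},2\ell+1)$ denote Gomory's master polyhedron [6]. It is the convex hull of the non-negative integer solutions of $\sum_{g=1}^{2n-1} g\,t(g)\equiv2\ell+1\pmod{2n}$.

**Corollary IV.3** For $1\le d\le n$, the polyhedron $P(G_{2n},2\ell+1)$ has a bounded face of dimension at most $d$ such that every integer objective function exposing it has a coefficient at least $2^{c_0\Lambda-1}-1$. For $d=1$ and large $n$, this is an edge that requires a coefficient $n^{\Omega(\log n)}$.

Proof: By symmetry we may assume $\ell\ge(n-1)/2$. We may also assume $2^{c_0\Lambda}\ge2$, since otherwise any vertex will do. Let $k$ be the largest even integer not exceeding $2^{c_0\Lambda}$. Construct the face with $\alpha=0$ and $\beta=\frac12+\frac1k$, and take $\theta=\frac12$.

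Multiply I(1) by 2. The point of each label becomes a solution of the pure problem, in which $2g$ has multiplicity $t(g)$ and the elements $1$ and $-1$ have multiplicities $2s^+$ and $2s^-$. Conversely, every pure solution using only these elements gives a solution of I(1). If we give all other elements large costs, the points of $T$ span a bounded face of the master polyhedron, and $h_1$ is not on it.

An integer objective function exposing this face is non-negative, and it makes $h_1$ worse than the optimum by at least $1$. Its coefficients at $1$ and $-1$ are $c^+/2$ and $c^-/2$ in our earlier notation. By III(9) with $y=1$,

$$\Phi(\tfrac12)=\frac{\beta-\frac12}{3-\beta}\le\frac1{2k}.$$

So III(8) gives $c^++c^-\ge2k$. One of the two coefficients is therefore at least $k/2\ge2^{c_0\Lambda-1}-1$. ∎
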